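# What Is a Joint Prediction Worth? Tight Bounds for Dependence-Aware Scheduling Without Preemption

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that cannot interrupt tasks risks filling every processor with unexpectedly long ones. A joint runtime distribution records which tasks are long together, but exact planning with it may take exponential time. We determine what an efficient scheduler can obtain from such a prediction. For a distribution supported on $h$ runtime vectors and $K$ processors, the answer is a factor of order $h^{1/K}$.

Our deterministic policy, *Polynomial Dispatch* (PD), never preempts and allows arbitrary precedence constraints and unbounded runtimes. Given a prediction $Q$, its total workflow completion time on every vector $\boldsymbol x$ in the support of $Q$ is at most $2+48Q(\boldsymbol x)^{-1/K}$ times the clairvoyant optimum. With uniform weights, $\log_2h$ processors therefore give a constant ratio, whereas policies using only task marginals have worst-case ratio $\Omega(h)$ for every $K$. PD interpolates a polynomial through the dangerous processor assignments and never visits its zeros. It runs in polynomial time for fixed $K$.

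The bound is tight in two senses. For all $h$ and $K$, even exact planning can lose a factor $\Omega(h^{1/K})$ against clairvoyance. For every fixed $K$, approximating the cost of exact planning within $h^{1/K-\varepsilon}$ is NP-hard.

## 1 Introduction

Non-clairvoyant schedulers usually protect themselves against long tasks by sharing processors over time (Motwani et al., 1994; Garg et al., 2019). When tasks cannot be interrupted, that protection has to come from predictions. Anonymous (2027) fit a joint runtime distribution to $h$ complete histories and schedule by solving its Bellman equation. They show that this can improve on task marginals, and they determine the learning rate. Their planner may take time exponential in the number of tasks, and they leave faster algorithms open.

A small example shows how a joint prediction can be used without planning. There are two processors and many single-task workflows. In each of $h$ histories, two tasks are extremely long and the others are negligible. The next execution repeats one of these histories. The expensive event is that its two long tasks run together while many tasks wait. Postponing every suspect task leaves as many as $2h$ tasks exposed to this event.

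Instead, view the long pairs as the edges of a graph. Postpone the tasks of degree above $\sqrt h$, of which there are fewer than $2\sqrt h$. Whenever a processor becomes free, also avoid the at most $\sqrt h$ neighbors of the task on the other processor. A safe choice exists until only $3\sqrt h$ tasks remain unstarted. The second processor has reduced the loss from order $h$ to order $\sqrt h$. This suggests the following question:

*How much of the benefit of knowing the runtimes can an efficient scheduler extract from their joint distribution?*

**Contributions.** We answer this question for tasks that each use one processor.

- **A policy.** PD combines any weighted list of predicted workflow orders. On every runtime vector, it competes with an order of weight $\lambda$ within a factor $O(\lambda^{-1/K})$, plus a critical-path term (Theorem 4). For a joint distribution on $h$ vectors, it has ratio $2+48h^{1/K}$ against clairvoyance (Corollary 5). The ratio does not depend on the number of tasks, the precedence graph, or the variability of runtimes.
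- **The value of dependence.** Marginals alone cannot give a ratio better than $h/11$, for any $K$ (Proposition 3).
- **Learning.** For distributions with boundedly many workload regimes, PD attains a bounded ratio plus an $O(h^{-1/2})$ error (Theorem 6).
- **Optimality.** The ratio against clairvoyance is optimal up to an absolute constant for all $h$ and $K$ (Theorem 7). Unless P = NP, its exponent is also optimal for polynomial-time policies against the weaker benchmark of exact planning (Theorem 8).

## 2 Related work

Lindermayr & Megow (2022) introduced job orders as predictions for non-clairvoyant scheduling. Dinitz et al. (2022) combine several predictions on one machine, assuming that no small set of jobs dominates the cost. Eliáš et al. (2024) obtain cost $\mathrm{OPT}+h\sqrt{2\,\mathrm{OPT}}$ when job sizes are at most one and the instance belongs to a list of $h$ candidates. These are the closest algorithmic results, and they use preemption. We know of no earlier ratio sublinear in $h$ for nonpreemptive scheduling that holds for all instance sizes and runtimes.

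Approximation guarantees in stochastic scheduling typically assume independent runtimes and depend on their coefficients of variation (Möhring et al., 1999; Skutella & Uetz, 2005). Computing the optimal cost on parallel machines is #P-hard even under independence (Moseley et al., 2026). Bosman et al. (2024) study completion times under explicit scenarios, with one machine assignment fixed for all scenarios.

Our analysis separates busy and idle periods as in Graham (1966). Like Chekuri et al. (2001), it converts single-machine orders into parallel schedules and allows deliberate idleness. The interpolation step comes from the polynomial method (Dvir, 2009), in particular its application to line percolation by Balister et al. (2018). What we add is the use of a polynomial as an online scheduling invariant.

The hardness proof passes through small satisfying assignments of monotone circuits. That problem was linked to AND/OR scheduling by Goldwasser & Motwani (1997) and studied by Dinur & Safra (2004), Marx (2013), and Chlamtáč et al. (2023). Appendix A proves the version we need, using a list-recovery argument of Guruswami et al. (2009) and a rank argument in the style of Nie & Wang (2015).

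## 3 Scheduling model and policy construction

### 3.1 Problem definition

We use the model of Anonymous (2027) with one processor per task. There are $n$ tasks, partitioned into $w$ nonempty workflows, and $K$ identical processors. A known directed acyclic graph gives precedence constraints, possibly between workflows. A task is *ready* once its predecessors have finished.

Task $i$ has a positive integer runtime $x_i$, revealed when it finishes. Known startup durations are included in the runtimes. Write $X=\sum_i x_i$. The cost $C$ is the sum of workflow completion times. Equivalently, $C=\int_0^\infty u(t)\,dt$, where $u(t)$ counts unfinished workflows.

We use two benchmarks. The value $\mathrm{OPT}(\boldsymbol x)$ is the least cost of a schedule that knows $\boldsymbol x$ and may preempt for free. The value $C_{\min}(P)$ is the least expected cost of a policy that knows the distribution $P$ and learns runtimes through execution. Exact planning attains $C_{\min}(P)$, and

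$$\mathbb E_P\mathrm{OPT}\le C_{\min}(P).$$

Our upper bounds compare with $\mathrm{OPT}$, so they hold whatever the save and resume durations are. Our lower bounds use nonpreemptible tasks.

For a workflow $v$, let $T_v$ contain its tasks and all their ancestors. Let $D_v(\boldsymbol x)$ be the largest total runtime of a chain in $T_v$, and put $D=\sum_vD_v$.

An *order* $\sigma$ gives the workflows distinct ranks $r_\sigma(v)\in[w]$, where rank one means **last**. Define

$$
\bar r_\sigma(i)=\max\{r_\sigma(v):i\in T_v\},
\qquad
F_\sigma(\boldsymbol x)=\frac1K\sum_i\bar r_\sigma(i)\,x_i .
$$

Thus $F_\sigma$ is the cost of serving the workflows in order $\sigma$ on one processor of speed $K$.

**Lemma 1 (Benchmarks).** *We have $D(\boldsymbol x)\le\mathrm{OPT}(\boldsymbol x)$ and $\min_\sigma F_\sigma(\boldsymbol x)\le\mathrm{OPT}(\boldsymbol x)$. Given $\boldsymbol x$, an order $\sigma(\boldsymbol x)$ with $F_{\sigma(\boldsymbol x)}(\boldsymbol x)\le2\min_\sigma F_\sigma(\boldsymbol x)$ can be computed in polynomial time.*

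*Proof.* Workflow $v$ cannot finish before time $D_v$. Let $\sigma$ be the workflow completion order of an optimal schedule. When the workflow of rank $r$ finishes, all tasks with $\bar r_\sigma(i)\ge r$ have finished. This takes time at least $K^{-1}\sum_{i:\bar r_\sigma(i)\ge r}x_i$. Summing over $r$ gives the second bound.

For the last claim, give every task weight zero. For each workflow, add a job of length zero and weight one that succeeds its tasks. Minimizing $KF_\sigma$ is then single-machine weighted completion time scheduling with precedence constraints. That problem has a polynomial-time 2-approximation (Hall et al., 1997). □

### 3.2 Scheduling with a polynomial invariant

PD receives a finite list of orders with positive rational weights satisfying $\sum_\sigma\lambda_\sigma\le1$. It labels each processor with a workflow. Give a label vector $\boldsymbol v\in[w]^K$, with repetitions allowed, the score

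$$
\psi(\boldsymbol v)=\min_\sigma\ \lambda_\sigma^{-1/K}\,\frac3K\sum_{p=1}^K r_\sigma(v_p). \tag{1}
$$

A low score means that some plausible order places all these workflows near its end. Identify $[w]$ with a subset of a prime field of size between $w$ and $2w$.

**Lemma 2 (Interpolation).** *For every integer $d\ge1$, there is a nonzero polynomial $H_d$ in $K$ variables, of degree less than $d$ in each, that vanishes at every $\boldsymbol v$ with $\psi(\boldsymbol v)<d$.*

*Proof.* For $z>0$, the number of positive integer $K$-tuples with sum at most $z$ is

$$\binom{\lfloor z\rfloor}{K}\le \frac{z^K}{K!}<\left(\frac{3z}{K}\right)^K.$$

Take $z=Kd\lambda_\sigma^{1/K}/3$. Fewer than $\lambda_\sigma d^K$ vectors have their $\sigma$-term in (1) below $d$. Hence fewer than $d^K$ vectors have score below $d$. Each imposes one homogeneous linear equation on the $d^K$ coefficients of $H_d$, so a nonzero solution exists. □

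For $1\le u\le w$, set

$$
G_u=\prod_{d\in\{1,2,4,\dots\},\ d\le u/4}H_d,
$$

where an empty product equals one. These polynomials have three properties.

- **(G1)** $G_u$ is nonzero and has degree less than $u/2$ in each variable.
- **(G2)** $G_{u'}$ divides $G_u$ when $u'\le u$.
- **(G3)** If $G_u(\boldsymbol v)\ne0$, then $\psi(\boldsymbol v)\ge u/8$.

For (G3), the largest $d$ in the product exceeds $u/8$ when $u\ge4$. For smaller $u$, use $\psi\ge3$.

**Polynomial Dispatch.** Choose initial labels with $G_w(\boldsymbol v)\ne0$. They exist because a nonzero polynomial of degree less than $w$ in each variable cannot vanish on $[w]^K$. At time zero and at each completion time, let $u$ be the number of unfinished workflows, and repeat the following step for as long as possible:

> Find an idle processor $p$, a workflow $v$, and a ready unstarted task $i\in T_v$ such that replacing $v_p$ by $v$ leaves $G_u(\boldsymbol v)\ne0$. Make that replacement and start $i$ on $p$.

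Started tasks run to completion, and an idle processor keeps its last label. Enumeration and Gaussian elimination implement PD in time $w^{O(K)}$ times a polynomial in the input length.

## 4 Theoretical Guarantees and Proofs

We begin with the limits of marginal information, then analyze PD, and finally prove the two matching lower bounds.

### 4.1 The cost of discarding dependence

All our lower bounds use single-task workflows without precedence edges. A task is *long* if its runtime is $L=n^2$. List the tasks by start time, breaking ties by index. We use three facts.

- **(F1)** A deterministic policy defines a decision tree: the next task in this list is determined by the runtimes of the earlier ones. A randomized policy is a mixture of such trees.
- **(F2)** A task listed after $K$ long tasks starts at time at least $L$. Otherwise $K+1$ tasks would be running together.
- **(F3)** If $b$ tasks are long and the others have runtime one, then $\mathrm{OPT}\le L+L\sum_{j=1}^b\lceil j/K\rceil$. To see this, finish the short tasks by time $n$ and then run the long tasks.

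**Proposition 3 (Marginals lose a linear factor).** *For all $h$ and $K$, and every scheduler that receives only task marginals, there is a uniform distribution $Q$ on $h$ vectors with $\mathbb E_QC\ge(h/11)\,\mathbb E_Q\mathrm{OPT}$.*

*Proof.* Partition $n=4Kh$ tasks uniformly at random into $h$ blocks of size $4K$. Each vector makes one block long and gives all other tasks runtime one. The marginals do not depend on the partition, and (F3) gives $\mathrm{OPT}\le11KL$.

Averaged over partitions, the long tasks form a uniformly random $4K$-subset. By (F1), their positions in the start list are also uniformly random. With probability at least $1/2$, at least $2K$ of them lie in its first half. By (F2), the expected cost is at least $nL/4=KhL$. Some partition attains this average. □

### 4.2 From the invariant to scheduling cost

**Theorem 4 (Combining predicted orders).** *For every runtime vector $\boldsymbol x$ and every listed order $\sigma$, PD satisfies*

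$$
C_{\mathrm{PD}}(\boldsymbol x)\le 2D(\boldsymbol x)+24\,\lambda_\sigma^{-1/K}F_\sigma(\boldsymbol x). \tag{2}
$$

*It also satisfies $C_{\mathrm{PD}}(\boldsymbol x)\le wX$.*

*Proof.* The condition $G_u(\boldsymbol v)\ne0$ holds initially. Dispatch steps preserve it by definition, and workflow completions preserve it by (G2).

Call an unfinished workflow $v$ *waiting* if $T_v$ contains a ready unstarted task, and *advancing* otherwise. While $v$ is advancing, every minimal unfinished task of $T_v$ is running. The longest remaining chain in $T_v$ then shrinks at unit rate. Hence $v$ is advancing for total time at most $D_v(\boldsymbol x)$.

Consider any time after the dispatch loop has stopped, with $u\ge1$.

*Case 1: some processor $p$ is idle.* Fix all other labels and view $G_u$ as a polynomial in coordinate $p$. It is nonzero at the current label $v_p$, so by (G1) it has fewer than $u/2$ roots. Every waiting workflow is a root, since otherwise the loop would continue. Therefore

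$$
u\le2\cdot\#\{\text{advancing workflows}\}. \tag{3}
$$

*Case 2: all processors are busy.* The task $i$ on processor $p$ belongs to $T_{v_p}$, so $\bar r_\sigma(i)\ge r_\sigma(v_p)$. By (G3),

$$
u\le8\psi(\boldsymbol v)\le24\,\lambda_\sigma^{-1/K}\,\frac1K\sum_{i\text{ running}}\bar r_\sigma(i). \tag{4}
$$

In both cases some task is running. The schedule thus ends by time $X$, which gives $C_{\mathrm{PD}}\le wX$.

At every time, $u$ is at most the sum of the right sides of (3) and (4). The first integrates to at most $2D(\boldsymbol x)$. Task $i$ runs for time $x_i$, so the second integrates to $24\lambda_\sigma^{-1/K}F_\sigma(\boldsymbol x)$. □

The theorem assumes nothing about the accuracy of the orders. A joint prediction supplies one order for each vector in its support.

**Corollary 5 (Joint predictions).** *Let $Q$ have $h$ support points, and list the orders $\sigma(\boldsymbol y)$ for $\boldsymbol y$ in its support.*

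1. *With weights $Q(\boldsymbol y)$, every $\boldsymbol x$ in the support satisfies*
$$C_{\mathrm{PD}}(\boldsymbol x)\le\big(2+48\,Q(\boldsymbol x)^{-1/K}\big)\,\mathrm{OPT}(\boldsymbol x).$$
2. *With weights $1/h$, the same holds with factor $2+48h^{1/K}$. In particular,*
$$\mathbb E_QC_{\mathrm{PD}}\le(2+48h^{1/K})\,C_{\min}(Q).$$
3. *For arbitrary $K$, a factor $O(h^{1/K})$ is attainable in time $w^{O(k)}$ times a polynomial, where $k=\min\{K,\lceil\log_2(2h)\rceil\}$.*

*Proof.* Parts 1 and 2 follow from Lemma 1 and (2) with $\sigma=\sigma(\boldsymbol x)$.

For part 3, form $\lfloor K/k\rfloor$ groups of $k$ processors and leave the rest unused. Construct the polynomials with $k$ in place of $K$ and weights $1/h$. Maintain a separate label vector for each group. If a processor in any group is idle, (3) holds. Otherwise, average the bounds (4) over the groups. Since $k\lfloor K/k\rfloor\ge K/2$, integration gives $C\le2D+48h^{1/k}F_\sigma$. Finally, $h^{1/k}\le2h^{1/K}$. □

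The factor in part 1 is $O(\exp(K^{-1}\ln(1/Q(\boldsymbol x))))$. The relevant prediction error is therefore the logarithmic loss per processor.

### 4.3 Finite-history guarantee

A new execution need not repeat a history. Define the distortion between two runtime vectors by

$$
\rho(\boldsymbol x,\boldsymbol y)=\max_i\frac{x_i}{y_i}\cdot\max_i\frac{y_i}{x_i}.
$$

It satisfies $\rho(\boldsymbol x,\boldsymbol z)\le\rho(\boldsymbol x,\boldsymbol y)\rho(\boldsymbol y,\boldsymbol z)$, and it ignores a common slowdown of all tasks. Say that $P$ has *$m$ regimes of spread $\alpha$* if its support can be partitioned into $m$ sets, each with pairwise distortion at most $\alpha$. Dependence within a regime is unrestricted.

The learner knows $\alpha$, but not $m$ or the regimes. It scans $h$ independent histories and retains a history if its distortion from every previously retained one exceeds $\alpha$. It runs PD on the orders $\sigma(\boldsymbol y)$ of the retained histories, with equal weights.

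**Theorem 6 (Learning from histories).** *If $P$ has $m$ regimes of spread $\alpha$ and $\mathbb E_PX^2\le M$, then*

$$
\mathbb EC\le\big(2+48\alpha^2m^{1/K}\big)\,\mathbb E_P\mathrm{OPT}+w\sqrt{Mm/h}.
$$

*Proof.* At most one history per regime is retained, so every weight is at least $1/m$. Suppose the new vector $\boldsymbol x$ shares a regime with some history. Then a retained $\boldsymbol y$ has $\rho(\boldsymbol x,\boldsymbol y)\le\alpha^2$. Every $F_\sigma$ is linear with nonnegative coefficients, so Lemma 1 gives

$$
F_{\sigma(\boldsymbol y)}(\boldsymbol x)\le2\rho(\boldsymbol x,\boldsymbol y)\min_\sigma F_\sigma(\boldsymbol x)\le2\alpha^2\,\mathrm{OPT}(\boldsymbol x).
$$

Theorem 4 yields the first term. If the regimes have probabilities $p_j$, the new regime is unseen with probability $\sum_jp_j(1-p_j)^h\le m/h$. On that event, use $C\le wX$ and Cauchy–Schwarz. □

### 4.4 A matching bound for exact planning

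**Theorem 7 (The gap to clairvoyance).** *There is an absolute constant $c>0$ with the following property. For all $h,K\ge1$, some empirical distribution $Q$ of $h$ histories satisfies*

$$
C_{\min}(Q)\ge c\,h^{1/K}\,\mathbb E_Q\mathrm{OPT}.
$$

*Proof.* Put $g=\lfloor h^{1/K}/800\rfloor$. If $g=0$, any instance works with $c\le1/800$. Otherwise let $n=16Kg$. Draw $h$ independent histories in which each task is independently long with probability $1/g$, and has runtime one otherwise.

*Choosing the histories.* A *pattern* $\xi$ specifies the runtimes of a subset of tasks. Let $p(\xi)$ be its probability and $N(\xi)$ the number of histories matching it. Since $\mathbb Ee^{N(\xi)}\le e^{(e-1)hp(\xi)}$, the inequality

$$
N(\xi)\le2hp(\xi)+2n \tag{5}
$$

fails with probability at most $e^{-2n}$. There are $3^n$ patterns, so (5) holds for all of them with probability above $1/2$.

The number $b$ of long tasks in a history satisfies $\mathbb E[b+b^2/K]\le288K$. By (F3) and Markov's inequality, $\mathbb E_Q\mathrm{OPT}\le577KL$ with probability at least $1/2$. Fix histories with both properties.

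*Bounding every policy.* Take the decision tree of a deterministic policy. Complete it arbitrarily on impossible branches and cut it at depth $n/2=8Kg$. Call a leaf *safe* if its path contains fewer than $K$ long tasks. Chebyshev's inequality gives

$$
\sum_{\xi\text{ safe}}p(\xi)=\Pr\big[\mathrm{Bin}(8Kg,1/g)<K\big]\le\frac{8K}{(7K)^2}<\frac16 .
$$

For $1\le j\le K$, we have $\binom{8Kg}{j-1}\le\binom{8Kg}{j}/(7g)$. The number of safe leaves is therefore

$$
\sum_{j<K}\binom{8Kg}{j}\le\frac1{6g}\binom{8Kg}{K}\le\frac{(8eg)^K}{6g}.
$$

By (5) and $6K\le6^K$, the fraction of histories reaching a safe leaf is at most

$$
\frac13+\frac{6K(8eg)^K}{h}\le\frac13+\frac{(132g)^K}{h}\le\frac12 .
$$

Every other history costs at least $nL/2$ by (F2). Hence $C_{\min}(Q)\ge4KgL\ge(4g/577)\,\mathbb E_Q\mathrm{OPT}$. The claim follows from $g\ge h^{1/K}/1600$. □

### 4.5 A matching exponent for efficient planning

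Theorem 7 leaves room for an efficient policy that is always close to $C_{\min}$. The next result rules this out.

**Theorem 8 (Hardness of planning).** *Fix $K\ge1$ and $0<\varepsilon<1/K$. Given $h$ histories with empirical distribution $Q$, it is NP-hard to approximate $C_{\min}(Q)$ within $h^{1/K-\varepsilon}$. This holds for nonpreemptible single-task workflows without precedence edges and with runtimes in $\{1,2,n^2\}$. Unless P = NP, no deterministic polynomial-time policy attains this ratio.*

A *rule* is a pair $(j,W)$ consisting of a task $j$, its *head*, and a set $W$ of other tasks, its *warnings*. A task sequence *violates* the rule if $j$ precedes all its warnings. Appendix A proves the following lemma.

**Lemma 9 (Hard rule systems).** *Fix $0<\delta<1$. A 3-CNF formula can be converted in polynomial time into $n_0$ tasks, $h_0$ rules, and an even integer $Z$ exceeding any prescribed constant, such that:*

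1. *$Z\le n_0\le h_0\le Z^{1+\delta}$, and each task is a warning in at most $Z^\delta$ rules.*
2. *If the formula is satisfiable, some sequence of all tasks violates at most $Z^\delta$ rules.*
3. *Otherwise, every such sequence violates at least $Z^{1-\delta}$ rules whose heads lie outside its last $Z/2$ positions.*

*Proof of Theorem 8.* Take $K$ disjoint copies of the rule system, so $n=Kn_0$. Each copy independently draws a uniform rule. Its head is long, its warnings have runtime two, and the other tasks of the copy have runtime one. Listing all combinations gives $h=h_0^K$ histories.

*Satisfiable formulas.* Use one processor and treat the copies in turn. In each copy, follow the sequence from part 2. On first observing runtime two, postpone the unstarted heads of all rules having the observed task as a warning. Run the postponed tasks of all copies at the very end. There are at most $KZ^\delta$ of them.

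On one processor, a task contributes its runtime times the number of tasks unfinished at its start. The tasks that are not long contribute at most $2n^2=2L$. If a copy's rule is not violated, its long task is postponed and contributes at most $KZ^\delta L$. A violation has probability at most $Z^\delta/h_0$, and the long task then contributes at most $nL\le Kh_0L$. Thus

$$
C_{\min}(Q)\le2L+2K^2Z^\delta L\le4K^2Z^\delta L. \tag{6}
$$

*Unsatisfiable formulas.* Call a copy *hit* if its long task is not among its last $Z/2$ started tasks. First consider a decision tree on a single copy. Follow the branch on which every runtime is one, completing it arbitrarily to a sequence. If this sequence violates the drawn rule, all tasks before the head have runtime one. The tree then starts the head at its position in the sequence. By part 3, the copy is hit with probability at least $Z^{1-\delta}/h_0\ge Z^{-2\delta}$.

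Now consider a decision tree on all copies. For copy $a$, let $V_a$ be its least possible conditional hit probability over all single-copy continuations, given its queries and answers so far. A further query in that copy cannot decrease $V_a$ in conditional expectation, and it leaves the other values unchanged. The copies remain independent given the answers. Hence $\prod_aV_a$ is a submartingale. It starts at a value at least $Z^{-2K\delta}$ and ends as the indicator that all copies are hit.

If all copies are hit, the last long task to start is followed by at least $Z/2$ tasks of its own copy. By (F2),

$$
C_{\min}(Q)\ge\tfrac12Z^{1-2K\delta}L. \tag{7}
$$

The ratio of the bounds in (7) and (6) is $Z^{1-(2K+1)\delta}/(8K^2)$, while $h^{1/K-\varepsilon}\le Z^{(1+\delta)(1-K\varepsilon)}$. The former is larger for small $\delta$ and large $Z$. This proves NP-hardness. A polynomial-time policy with the stated ratio would distinguish the two cases when simulated on the $h$ histories. □

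## 5 Conclusion

Without preemption, a joint prediction on $h$ runtime vectors brings a scheduler within $\Theta(h^{1/K})$ of clairvoyance in the worst case. Exact planning can improve this worst-case ratio only by a constant factor. It can do much better on particular distributions, but for fixed $K$ no polynomial-time policy can approximate it with a smaller exponent unless P = NP.

The guarantees are multiplicative and assume one processor per task. When $K$ is part of the input, our implementation takes quasi-polynomial time. A polynomial-time implementation for all $K$, and the sharp ratio for tasks with different processor demands, remain open.

## A Theory details and proofs

We prove Lemma 9 by building a monotone circuit and placing a copy of it on every line of a grid.

### A.1 A list-recovery bound

Fix an integer $\ell\ge4$. Pad the formula with unused variables so that its number $N$ of variables is a large power of two, exceeding both $\ell$ and the number of clauses. Set

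$$
q=N^\ell,\qquad d=q/N^3,\qquad B=q^{\ell+1},\qquad b=d^{\ell+1}=B^{1-3/\ell}.
$$

Let $\gamma$ generate $\mathbb F_q^\times$. For $f\in\mathbb F_q[Y]$ of degree less than $N$ and $y\in\mathbb F_q$, define

$$
\phi(f,y)=\big(y,f(y),f(\gamma y),\dots,f(\gamma^{\ell-1}y)\big)\in\mathbb F_q^{\ell+1}.
$$

Given $S\subseteq\mathbb F_q^{\ell+1}$, call $f$ *heavy* if $\phi(f,y)\in S$ for at least $q/N$ values of $y$, and *light* otherwise. The next argument is due to Guruswami et al. (2009), building on Guruswami & Rudra (2008). We include it with our parameters.

**Lemma 10.** *If $|S|<b$, fewer than $q^\ell$ polynomials are heavy.*

*Proof.* Interpolate a nonzero $R(Y,Y_1,\dots,Y_\ell)$ that vanishes on $S$ and has degree less than $d$ in each variable. The polynomial $R(Y,f(Y),\dots,f(\gamma^{\ell-1}Y))$ has degree less than $d\ell N\le q/N$. It is therefore identically zero for heavy $f$.

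Let $\zeta$ be a root of $Y^{q-1}-\gamma$ in an extension field. Then $\zeta^{q^j}=\gamma^j\zeta$. Hence $\zeta$ has degree $q-1$ over $\mathbb F_q$, and $f(\gamma^j\zeta)=f(\zeta)^{q^j}$. For heavy $f$, the value $f(\zeta)$ is thus a root of

$$
R\big(\zeta,U,U^q,\dots,U^{q^{\ell-1}}\big).
$$

Because $d<q-1$, distinct monomials in $Y_1,\dots,Y_\ell$ give distinct powers of $U$, and no nonzero coefficient in $\mathbb F_q[Y]$ vanishes at $\zeta$. This polynomial in $U$ is therefore nonzero, and its degree is less than $q^\ell$. Finally, $f\mapsto f(\zeta)$ is injective because $N\le q-1$. □

### A.2 The circuit

**Lemma 11.** *In polynomial time one can construct a circuit $\Gamma$ of AND and OR gates, without constants, that has $B$ inputs and at most $B^{c_\ell}$ gates and wires. Here $c_\ell\ge1$ depends only on $\ell$. If the formula is satisfiable, $\Gamma$ accepts a set of at most $B^{2/\ell}$ inputs. Otherwise every accepted set has at least $b$ inputs.*

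*Proof.* Index the inputs by $\mathbb F_q^{\ell+1}$, and let $S$ be the set of true inputs. An assignment $a=(a_0,\dots,a_{N-1})\in\{0,1\}^N$ has prefix polynomials $f_i=\sum_{j<i}a_jY^j$ for $0\le i\le N$.

Put $t=2\ell^2+1$. Given $\boldsymbol y\in\mathbb F_q^t$, say that $a$ *passes* if $\phi(f_i,y_j)\in S$ for all $i$ and $j$. Its *fingerprint* is $(\phi(f_N,y_j))_{j\le t}$. The circuit accepts if $S$ contains every input or if the following holds:

> For every $\boldsymbol y$, there is a fingerprint such that each clause is satisfied by some passing assignment with that fingerprint.

*Size.* Fix $\boldsymbol y$, a fingerprint, and a clause. Read the assignment one bit at a time. Store the position $i$, the values $\phi(f_i,y_j)$, and whether the clause is already satisfied. There are at most $2(N+1)B^t$ states. A noninitial state is reachable exactly when some predecessor is reachable and its $t$ stored values lie in $S$. The initial state requires only the membership tests.

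This is a monotone recurrence, so the whole circuit has size $B^{O(t)}$. It accepts the full set and rejects the empty set, so constants can be eliminated. We keep its output as a gate.

*Satisfiable formulas.* Take a satisfying assignment and let $S$ contain $\phi(f_i,y)$ for all $i$ and $y$. This set is accepted and has size at most $(N+1)q\le q^2\le B^{2/\ell}$.

*Unsatisfiable formulas.* Suppose that $S$ is accepted and $|S|<b$. Let $\mathcal F$ consist of the light polynomials in

$$\{0\}\cup\{f+Y^i:f\text{ heavy},\ 0\le i<N\}.$$

Lemma 10 gives $|\mathcal F|\le Nq^\ell$. Choose $\boldsymbol y$ uniformly. A fixed $f\in\mathcal F$ has $\phi(f,y_j)\in S$ for all $j$ with probability at most $N^{-t}$. Two distinct heavy polynomials agree at all $y_j$ with probability at most $(N/q)^t\le N^{-t}$. Since $(Nq^\ell+q^{2\ell})N^{-t}<1$, some $\boldsymbol y$ avoids all these events.

For this $\boldsymbol y$, every prefix polynomial of a passing assignment is heavy, since the first light one would belong to $\mathcal F$. Distinct passing assignments therefore have distinct fingerprints. Acceptance now gives a single assignment satisfying every clause, a contradiction. □

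### A.3 Proof of Lemma 9

Choose $\ell\ge6/\delta$, and then an integer $s\ge(c_\ell+4)/\delta$. By padding, assume $B>s$. Put $Z=B^s$.

Create one task for each *cell* of $[B]^s$. On each axis-parallel line, place a copy of $\Gamma$ whose inputs are the cells of that line, and create one task for each gate. The rules are as follows.

- An AND gate heads one rule for each child, with that child as the only warning.
- An OR gate heads one rule, whose warnings are its children.
- A cell heads one rule, whose warnings are the output gates of its $s$ lines.

**Part 1.** Every task heads a rule, so

$$Z\le n_0\le h_0\le Z+sB^{s-1+c_\ell}\le Z^{1+\delta}.$$

Each task is a warning in at most $sB^{c_\ell}+B\le Z^\delta$ rules.

**Part 2.** Let $\Gamma$ accept $A\subseteq[B]$ with $|A|\le B^{2/\ell}$. Begin the sequence with the cells of $A^s$, which violates at most $Z^\delta$ rules. Then repeatedly append any task for which every rule it heads has a warning already placed.

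Once the cells indexed by $A$ on a line are placed, this process places the line's output gate and then all its cells. By induction on $j$, it places $[B]^j\times A^{s-j}$. It therefore places every cell. Every gate is true on the full input, so all gates are placed as well. No further rule is violated.

**Part 3.** Fix a sequence, and let $J$ be its prefix obtained by deleting the last $Z/2$ tasks. Then $J$ contains at least $Z/2$ cells. Call a task of $J$ *forced* if it heads a violated rule, and let $\nu$ be the number of forced tasks. Associate with each cell $\boldsymbol z$ the real vector

$$
e(\boldsymbol z)=\bigotimes_{j=1}^s\big(1,z_j,\dots,z_j^{\,b-1}\big).
$$

By the Vandermonde determinant, the vectors of any $b$ cells on a line span those of the whole line. Likewise, the vectors of a subgrid $A_1\times\dots\times A_s$ with all $|A_j|=b$ are linearly independent.

Let $E$ be spanned by the vectors of the forced cells and of all cells on lines containing a forced gate. Then $\dim E\le\nu b$.

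We claim that $e(\boldsymbol z)\in E$ for every cell $\boldsymbol z$ of $J$, and argue by induction along the sequence. The claim is immediate for a forced cell. Otherwise, the output gate of some line through $\boldsymbol z$ precedes $\boldsymbol z$. If that line contains a forced gate, the claim again holds by definition.

If the line contains no forced gate, set to true exactly its cells that precede $\boldsymbol z$. By induction along the sequence, every gate of that line preceding $\boldsymbol z$ evaluates to true. In particular, $\Gamma$ accepts. By Lemma 11, at least $b$ cells of the line precede $\boldsymbol z$. Their vectors lie in $E$ and span $e(\boldsymbol z)$, which proves the claim.

A uniformly random subgrid with side $b$ contains on average at least $(Z/2)(b/B)^s=b^s/2$ cells of $J$. Hence $\dim E\ge b^s/2$, and

$$
\nu\ge\frac{b^{s-1}}2\ge\frac{Z^{1-\delta/2}}{2B}\ge Z^{1-\delta}.
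$$

Distinct forced tasks head distinct violated rules, which proves part 3. □
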